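# Private Linear Transformation: The Field Size Required for Joint Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation (PLT) with joint privacy, a user obtains $L$ linear combinations of $D$ out of $K$ messages while perfectly hiding which $D$ messages are involved. When the coefficient matrix is a uniformly random Maximum Distance Separable (MDS) matrix, the download rate is at most $L/(K-D+L)$. We ask how large the coefficient field $\mathbb F_q$ must be for the capacity to equal this value. Let $r=D-L\ge1$. We show that $q>2\binom{31K}{r-1}$ is always enough. Conversely, for fixed $r\ge3$, large $K$, and $\ln K\le D\le c_rK^{1/(r-1)}$, it is necessary that $q=\Omega(K^{r-1}/\log K)$, even for non-linear protocols. In this range the field size is therefore determined up to one logarithmic factor. For fixed $D$ and $L$ with $r\ge 3$ and $L\ge5$, we show that $q=\Omega(K^{5/4})$ is necessary, whereas $q\ge K$ is known to be enough for Reed–Solomon coefficients. Over large fields, our scheme also achieves the same rate for uniformly random full-rank coefficient matrices with nonzero columns, a case that had been left open.

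## I. Introduction

Esmati, Heidarzadeh, and Sprintson [1] introduced single-server *PLT with Joint Privacy* (JPLT). A server holds $K$ messages, and a user wants the image of $D$ of them under an $L\times D$ matrix. The server must learn nothing about which $D$ messages were selected. For uniformly random MDS coefficient matrices, [1] gives the capacity as $L/(K-D+L)$. Its scheme extends the $(D-L)\times D$ parity-check matrix of the coefficient matrix to a $(D-L)\times K$ MDS matrix.

When the coefficients generate a Generalized Reed–Solomon (GRS) code, this extension is explicit and works for every field size $q\ge K$. For general MDS coefficients, the longer version [2] takes $q$ sufficiently large and defines the capacity as a supremum over all fields. But the field belongs to the computation that the user wants to perform, and the protocol designer cannot choose it. This raises the question: *over which fields is the capacity equal to $L/(K-D+L)$?* To our knowledge, no lower bound on $q$ was known beyond the existence of the MDS codes involved.

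It is not enough for the extensions to exist. The privacy argument in [1], [2] shows that every support is consistent with the query. For all supports to be equally likely, the extension must also be drawn from a suitable distribution. We show that this requirement can force the field to be polynomially larger than the fields over which MDS codes exist.

### A. Main Contributions

Let $r=D-L$. We show that the capacity equals $L/(K-D+L)$ exactly when there is a random $r\times K$ MDS matrix all of whose $r\times D$ submatrices are uniformly distributed. We construct such a matrix for $q>2\binom{31K}{r-1}$. For fixed $r\ge3$, we prove that the resulting exponent $r-1$ is optimal when $D\to\infty$ with $D\le c_rK^{1/(r-1)}$.

The converse adapts an argument of Kelner from the planted clique problem, described and generalized in [3]. That argument shows that giving all small cliques equal weight is inconsistent with a distribution on large cliques. We use a geometric test function in place of Kelner's. The main work is to bound its moments under the uniform distribution on MDS matrices, which is not a product distribution.

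The scheme starts from a point process with prescribed correlations, defined by inclusion–exclusion. This idea is due to Shearer [4] and to Ambartzumian and Sukiasian; see [5]. Positivity is proved by an induction in the style of [6], [7], with conditional probabilities in place of degrees. We then correct an almost uniform distribution to an exactly uniform one, following the strategy used for fractional clique decompositions by Montgomery [8] and by Delcourt, Lesgourgues, and Postle [9]. The codegree condition of [9], applied to the hypergraph of MDS $D$-tuples, would correspond to $q$ of order $K^{D-1+\epsilon}$ for fixed $D$. Our exponent depends only on $D-L$.

## II. Problem Setup

Let $1\le L<D\le K$, and write $r\triangleq D-L$ and $[n]\triangleq\{1,\dots,n\}$. For a matrix or a tuple of vectors, a subscript set denotes the restriction to the columns or entries that it indexes.

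The server stores $K$ independent uniform messages in $\mathbb F_q^N$, each of entropy $\theta=N\log_2q$. They form the rows of a matrix $\mathbf X$, and $\mathbf X_{\mathrm W}$ denotes the rows indexed by $\mathrm W$. For $1\le d\le L$, let $\mathscr V_d$ be the set of $L\times D$ matrices over $\mathbb F_q$ of rank $L$ in which every $d$ columns are linearly independent. Thus $\mathscr V_L$ consists of the MDS matrices, and $\mathscr V_1$ of the full-rank matrices with nonzero columns. **Unless stated otherwise, $d=L$**, which is the model of [1].

The user has a uniform $D$-subset $\mathbf W\subseteq[K]$ and a uniform $\mathbf V\in\mathscr V_d$, where $\mathbf W,\mathbf V,\mathbf X$ are independent. The user sends a query $\mathbf Q$, a randomized function of $(\mathbf W,\mathbf V)$. The server returns an answer $\mathbf A$, an arbitrary function of $(\mathbf Q,\mathbf X)$. A JPLT protocol must satisfy two conditions.

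- *Joint privacy:* $\mathbf Q$ is independent of $\mathbf W$.
- *Recoverability:* $\mathbf V\mathbf X_{\mathbf W}$ is a function of $(\mathbf A,\mathbf Q,\mathbf W,\mathbf V)$.

The *rate* is $L\theta/H(\mathbf A)$, and the *capacity over $\mathbb F_q$* is the supremum of the rates. We call $\mathbb F_q$ *sufficient* if $\mathscr V_d\neq\emptyset$ and this capacity is $L/(K-D+L)$.

## III. A Necessary and Sufficient Condition on the Field

Let $h\triangleq D-d$. A matrix with $r$ rows and at least $h$ columns is *admissible* if every $h$ of its columns have rank $r$. For $d=L$, admissible means MDS. A set of columns of $\mathrm V$ is independent exactly when it supports no nonzero dual codeword. Hence the admissible $r\times D$ matrices are precisely the parity-check matrices of the members of $\mathscr V_d$.

A *uniform extension* is a random admissible $r\times K$ matrix $\mathbf H$ such that, for every $D$-subset $\mathrm W$, the submatrix $\mathbf H_{\mathrm W}$ is uniform over the admissible $r\times D$ matrices.

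**Lemma 1.** *For every $d$, the capacity over $\mathbb F_q$ is at most $L/(K-D+L)$. The field is sufficient if and only if a uniform extension exists.*

*Proof.* For a query $\mathrm Q$, let $C_{\mathrm Q}$ be the space of row vectors $c\in\mathbb F_q^K$ for which $c\mathbf X$ is determined by the answer. Put $\mathbf C=C_{\mathbf Q}$. Then
$$H(\mathbf A)\ge H(\mathbf A|\mathbf Q)\ge\theta\,\mathbb E\dim\mathbf C.$$
The law of $(\mathbf W,\mathbf V,\mathbf C)$ has three properties:

1. $(\mathbf W,\mathbf V)$ has the prescribed law.
2. $\mathbf C$ contains the rows of $\mathbf V$, placed on $\mathbf W$ and padded with zeros.
3. $\mathbf C$ is independent of $\mathbf W$.

The laws with these properties form a compact polytope.

Take any law in this polytope, a code $C$ of positive probability, and a parity-check matrix $\mathrm H$ of $C$. On every $D$-set, $C$ contains the rows of some member of $\mathscr V_d$. Given an $h$-set $J$ and $i\notin J$, choose a $D$-set $\mathrm W\supseteq J\cup\{i\}$. Since $|\mathrm W\setminus J|=d$, some codeword supported in $\mathrm W$ equals $1$ at $i$ and $0$ on the rest of $\mathrm W\setminus J$. So every column of $\mathrm H$ is in the span of $\mathrm H_J$, and
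$$\operatorname{rank}\mathrm H=\operatorname{rank}\mathrm H_J=\operatorname{rank}\mathrm H_{\mathrm W}\le r.$$
Thus $\dim C\ge K-r$, which gives the upper bound.

If $\mathbb F_q$ is sufficient, compactness gives a law in the polytope with $\dim\mathbf C=K-r$ almost surely. Let the rows of $\mathbf H$ be a uniformly random basis of $\mathbf C^\perp$. Then $\mathbf H$ is admissible, and $\ker\mathbf H_{\mathbf W}$ is the row space of $\mathbf V$. By property 3, $\ker\mathbf H_{\mathrm W}$ has the law of this row space for every fixed $\mathrm W$. Also, $\mathbf H_{\mathrm W}$ is a uniformly random basis of its own row space. Hence $\mathbf H$ is a uniform extension. The reverse implication is Lemma 5. ∎

## IV. Main Results

**Theorem 1.** *Let $1\le d\le L<D\le K$, and let $\mathbf V$ be uniform over $\mathscr V_d$. Every field with $q>2\binom{31K}{D-d-1}$ is sufficient. In particular, for MDS coefficients it is enough that*
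$$q>2\binom{31K}{D-L-1}.$$

**Theorem 2.** *For every $r\ge3$ there are constants $a,a'>0$ with the following property. Let $D-L=r$, $s=r-1$, and $m=\lfloor D/(2s)\rfloor$. Suppose that $D\ge2s^2(s-1)$ and $\max\{K,q\}\ge a'D^s$. If $\mathbb F_q$ is sufficient for MDS coefficients, then*
$$q\ \ge\ a\,\frac{K^{\,s-\frac{s^2-1}{m+s}}}{\min\{m,\ln K\}}.$$

If $D\ge\ln K$, the factor $K^{(s^2-1)/(m+s)}$ is bounded in terms of $r$. The two theorems therefore give the following.

**Corollary 1.** *Fix $r=D-L\ge3$, and let $q^*$ be the size of the smallest sufficient field for MDS coefficients. If $K,D\to\infty$ with $a'D^{r-1}\le K$, then $q^*=K^{r-1+o(1)}$. If in addition $D\ge\ln K$, then*
$$\Omega\big(K^{r-1}/\log K\big)\le q^*\le O\big(K^{r-1}\big).$$

The next theorem does not require $L$ to be large compared with $r$.

**Theorem 3.** *Consider MDS coefficients.*

*(i) If $\min\{L,D-L\}\le2$, every field with $q\ge K-1$ is sufficient.*

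*(ii) If $D-L\ge3$ and $L\ge5$, every sufficient field satisfies*
$$q\ge a_DK^{2-3/(m+2)}\ge a_DK^{5/4},$$
*where $m=\lfloor(L+3)/4\rfloor$ and $a_D>0$ depends only on $D$.*

Part (i) is the GRS scheme of [1], run on the projective line, and is included for comparison.

**Example 1.** For $(D,L)=(8,6)$, a field of size $O(K)$ is sufficient. For $(8,5)$, the smallest sufficient field has size between $\Omega(K^{5/4})$ and $O(K^2)$. For $(400,397)$, it has size between $\Omega(K^{1.97})$ and $O(K^2)$.

**Remark 1.** Theorem 1 confirms the capacity formula of [1], [2] over large fields, and supplies the distribution that exact privacy requires. Theorems 2 and 3 show that the formula needs a condition on the field, and that $q\ge K$ is not enough in general.

**Remark 2.** Remark 4 of [1] leaves open whether $L/(K-D+L)$ is achievable for uniformly random full-rank matrices with nonzero columns. Theorem 1 with $d=1$ shows that it is, whenever $q>2\binom{31K}{D-2}$.

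**Remark 3.** Our converse concerns exact privacy. It shows that below the stated field sizes the capacity is strictly less than $L/(K-D+L)$, but it does not estimate the difference. We do not claim that the query distribution of Theorem 1 can be sampled efficiently. The logarithmic gap in Corollary 1 remains open, as does the exact exponent for fixed $L,r\ge3$. For $L\in\{3,4\}$ we have no superlinear lower bound.

## V. Proof of Converse

In this section $d=L$ and $r=s+1\ge3$. A random $r\times K$ MDS matrix is an *$\varepsilon$-uniform extension* if each $r\times D$ submatrix takes each MDS value with probability between $1-\varepsilon$ and $1+\varepsilon$ times the uniform probability.

**Lemma 2.** *For every $s\ge2$ there are constants $a_1,a_2$ with the following property. Let $D\ge2s^2(s-1)$ and $q\ge a_1D^s$, and put*
$$m=\min\{\lfloor D/(2s)\rfloor,\lfloor\ln q\rfloor\},\qquad\alpha=\frac{m+s}{ms+1}.$$
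*If an $\varepsilon$-uniform extension exists with $\varepsilon\le8^{-D-2}q^{1/s-s}$, then $K<a_2m^{1/s}q^\alpha$.*

The idea is to fix a point $v$ and count the hyperplanes through $v$ that are spanned by $s$ columns. Uniformity of the submatrices forces this count to concentrate near $\binom Ks/q$. However, with probability about $K/q^s$ the point $v$ is itself a column. In that case no hyperplane spanned by other columns contains it. For large $K$ these two facts are incompatible.

Throughout, $q$ is large in terms of $s$, as the choice of $a_1$ ensures. A *circuit* is a minimal linearly dependent tuple, and an *arc* is a tuple containing no circuit of size at most $r$. An arc with at least $r$ entries is the same as an MDS matrix.

Fix a nonzero $v\in\mathbb F_q^r$, and let $\mu$ be the uniform distribution on $\mathbb F_q^r\setminus\langle v\rangle$. Every proper subspace has $\mu$-measure at most $2/q$. We write $\mathbb E_\mu$ for expectation over independent vectors $x_i\sim\mu$. For an $s$-set $I$, define
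$$\xi_I=\mathbb 1[(v,x_I)\text{ is a circuit}],\qquad p=\mathbb E_\mu\xi_I,\qquad\chi_I=1-\xi_I/p.$$
Condition on any $s-1$ entries of $x_I$. The probability that $\xi_I=1$ is then $(q-1)^s/(q^r-q)\le1/q$ if these entries and $v$ are linearly independent, and $0$ otherwise. It follows that
$$\frac1{2q}\le p\le\frac1q,\qquad|\chi_I|\le\frac1p,\qquad\mathbb E_\mu\big[\,|\chi_I|\ \big|\ \text{any }s-1\text{ entries}\big]\le3.\tag{1}$$

We first show that conditioning on the MDS property preserves most of the cancellation in a product of the functions $\chi_I$.

**Lemma 3.** *Let $I_1,\dots,I_k$ be $s$-subsets of a $D$-set $\mathrm W$. Let $O$ be the set of $t$ for which $I_t$ is disjoint from all $I_{t'}$ with $t'\ne t$. Suppose that $b\triangleq4s2^rD^s/q\le1$, and put $\eta=2b^{1/r}$. Then*
$$\Big|\mathbb E_\mu\Big[\prod_t\chi_{I_t}\,\Big|\,x_{\mathrm W}\text{ is an arc}\Big]\Big|\le2^{ks}\,\eta^{|O|}\,\mathbb E_\mu\prod_{t\notin O}|\chi_{I_t}|.$$
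*The same bound, with $2$ in place of $\eta$, holds for the conditional expectation of $\prod_t|\chi_{I_t}|$.*

*Proof.* Let $U=\bigcup_tI_t$, and condition on an arc $x_{\mathrm W\setminus U}$. Add the at most $ks$ remaining vectors one at a time. Each must avoid at most $\sum_{j\le s}\binom{D-1}{j}\le D^s$ proper subspaces, and does so with probability at least $1/2$. Thus $x_{\mathrm W}$ is an arc with probability at least $2^{-ks}$. Since $\mathbb E_\mu|\chi_I|\le2$, this proves the second assertion.

For the first, also fix $x_{I_t}$ for all $t\notin O$. It is enough to show that
$$\Big|\mathbb E_\mu\Big[\mathbb 1[x_{\mathrm W}\text{ is an arc}]\prod_{t\in O}\chi_{I_t}\Big]\Big|\le\eta^{|O|},\tag{2}$$
where the expectation is over the *blocks* $x_{I_t}$, $t\in O$.

Let $\nu_0=\mu^s$, and let $\nu_1$ be $\nu_0$ conditioned on $\xi=1$. As signed measures, $\chi\,\nu_0=\nu_0-\nu_1$. For each $t\in O$, draw two independent copies of its block, one from $\nu_0$ and one from $\nu_1$. For $\sigma\in\{0,1\}^O$, let $x^\sigma$ be the tuple that uses copy $\sigma_t$ of block $t$. The expectation in (2) is the mean of
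$$\Delta=\sum_\sigma(-1)^{|\sigma|}\,\mathbb 1[x^\sigma\text{ is an arc}].$$

A *pattern* is a set $e\subseteq\mathrm W$ of size at most $r$, together with a choice of copy for each block that $e$ meets. If some block is met by no pattern forming a circuit, then the indicator does not depend on the copy of that block, and $\Delta=0$. In all cases $|\Delta|\le2^{|O|}$. So it remains to show that, with probability at most $b^{|O|/r}$, every block is met by a pattern forming a circuit.

Consider a pattern meeting block $t$, and condition on everything except the two copies of that block. We claim that the pattern is a circuit with probability at most $4/q$.

- If it uses the $\nu_0$ copy, a $\mu$-distributed vector must lie in the span of at most $s$ others. This has probability at most $2/q$.
- If it uses a proper part of the $\nu_1$ copy, that part has density at most $1/(qp)\le2$ with respect to the product measure. The probability is at most $4/q$.
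- If it uses the whole $\nu_1$ copy, which is linearly independent, it must have exactly one more vector $y\notin\langle v\rangle$, lying in the span of that copy. By symmetry, this span is a uniformly random hyperplane through $v$. It contains $y$ with probability at most $1/q$.

At most $s2^rD^s$ patterns meet a given block. If all blocks are met by circuits, we can select $u=\lceil|O|/r\rceil$ such circuits in sequence, each meeting the first block that its predecessors miss. There are at most $(s2^rD^s)^u$ sequences of patterns of this form. Applying the claim from the last pattern to the first, each sequence consists of circuits with probability at most $(4/q)^u$. The union bound gives $b^u\le b^{|O|/r}$. ∎

Next we bound the contribution of overlapping sets. Put $\lambda=p\binom Ks$. For $\ell\ge2$, define
$$w_\ell=\binom Ks^{-\ell}\sum\mathbb E_\mu\prod_{t=1}^\ell|\chi_{I_t}|,$$
where the sum is over all $\ell$-tuples of $s$-subsets of $[K]$ whose intersection graph is connected. Repeated sets are allowed.

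**Lemma 4.** *Let $\gamma=s^{-3}$. There is a constant $a_3=a_3(s)\ge1$ such that, if $K^{s-1}\le q^{1-\gamma}$ and $2\le\ell\le2\ln q$, then $w_\ell\le\lambda(a_3/\lambda)^\ell$.*

*Proof.* Order a connected tuple so that each set after the first meets an earlier one. Let $f$ be the number of sets containing an index that is in no earlier set. The union has size at most $1+f(s-1)\le fs$. So at most $K^{1+f(s-1)}(fs)^{s\ell}$ tuples give this value of $f$.

Bound the other $\ell-f$ factors by $1/p$. Then integrate out the $f$ remaining factors in reverse order, using (1). The expectation is at most $3^\ell p^{f-\ell}$. Therefore
$$w_\ell\le(3/\lambda)^\ell\,K^sp\sum_{f=1}^{\ell}(K^{s-1}p)^{f-1}(fs)^{s\ell}.$$
Here $K^sp\le s^s\lambda$ and $K^{s-1}p\le q^{-\gamma}\le e^{-\gamma\ell/2}$. Each of the $\ell\le2^\ell$ summands is thus at most the $\ell$th power of $\sup_{f\ge1}(fs)^se^{-\gamma(f-1)/2}$, which is finite and depends only on $s$. ∎

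For $y\ge0$, let $\Sigma_k(y)$ be the sum of $\prod_{P\in\pi}w_{|P|}$ over all set partitions $\pi$ of $[k]$, with $w_1=y$. Suppose that $K^{s-1}\le q^{1-\gamma}$ and $k\le2\ln q$. We claim that
$$\Sigma_k(y)\le(e^2\delta)^k\quad\text{whenever}\quad y\le\delta\le2\ \text{ and }\ \lambda\ge2a_3^2k/\delta^2.\tag{3}$$
Indeed, put $z=k/\delta$, so that $a_3z\le\lambda$. The exponential formula and Lemma 4 give
$$\Sigma_k(y)\le\frac{k!}{z^k}\exp\Big(yz+\sum_{\ell=2}^k\frac{w_\ell z^\ell}{\ell!}\Big)\le\delta^k\exp\Big(yz+\frac{a_3^2z^2}{\lambda}\Big)\le(e^2\delta)^k.$$

*Proof of Lemma 2.* Suppose that the conclusion fails. Taking $a_1$ large ensures $m\ge s(s-1)\ge2$. Since $\alpha\ge1/s$, taking $a_2\ge2$ gives $a_2m^{1/s}q^\alpha\ge2D$. After deleting columns, we may assume that $K=\lceil a_2m^{1/s}q^\alpha\rceil$. Put
$$k=2m,\qquad\kappa=s\alpha-1=\frac{s^2-1}{ms+1},\qquad\delta=\frac{q^{-\kappa/2}}{2^{s+1}e^2}.$$
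Note that $m\kappa=s-\alpha$ and $ks\le D$. We choose $a_2$ and then $a_1$ so that three conditions hold.

(a) *$\lambda\ge2a_3^2k/\delta^2$.* We have $\lambda\ge(K/s)^s/(2q)\ge a_2^smq^\kappa/(2s^s)$, so a large $a_2$ is enough.

(b) *$K^{s-1}\le q^{1-\gamma}$.* Since $m\ge s^2-s$,
$$1-(s-1)\alpha=\frac{m-s^2+s+1}{ms+1}\ge\frac1{s^3-s^2+1}>\gamma.$$
As $m\le\ln q$, the condition holds for large $q$.

(c) *$\eta\le\delta$, and hence $b\le1$.* This has the form $D^s\le c\,q^{1-r\kappa/2}$ with $c=c(s)>0$. If $m=\lfloor\ln q\rfloor$, then $q^\kappa\le q^{s/m}\le e^{2s}$, and the condition follows from $q\ge a_1D^s$. Otherwise $D<2s(\ln q+1)$, while
$$\frac{r\kappa}{2}\le\frac{(s+1)(s^2-1)}{2(s^3-s^2+1)}<1.$$
So the condition holds for large $q$.

Let $x_1,\dots,x_K$ be the columns of the extension. Multiplication by an independent uniform invertible matrix preserves $\varepsilon$-uniformity. We may therefore assume that each column lies in $\langle v\rangle$ with probability
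$$\rho=\frac{q-1}{q^r-1}\ge\frac1{2q^s}.$$
These $K$ events are disjoint.

If an arc has an entry $x_i\in\langle v\rangle$, then all $\xi_I$ vanish on it. For $i\in I$, the tuple $(v,x_I)$ has a dependent proper subtuple. For $i\notin I$, it is linearly independent. Thus $Y=\binom Ks^{-1}\sum_I\chi_I$ equals $1$ with probability at least $K\rho$. Since $k$ is even,
$$\mathbb E\,Y^k\ge K\rho.\tag{4}$$

On the other hand, $\mathbb E\,Y^k$ is the average of $\mathbb E\,\Pi$ over all $(I_1,\dots,I_k)$, where $\Pi=\prod_t\chi_{I_t}$. Each $\Pi$ depends only on the columns in some $D$-set $\mathrm W$. A uniform arc $x_{\mathrm W}$ meets $\langle v\rangle$ with probability $D\rho$, and then $\Pi=1$. Otherwise it has the law $\mu^{\mathrm W}$ conditioned on being an arc. Hence
$$\mathbb E\,\Pi\le D\rho+\big|\mathbb E_\mu[\Pi\mid\text{arc}]\big|+\varepsilon\big(1+\mathbb E_\mu[\,|\Pi|\mid\text{arc}]\big).$$

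Apply Lemma 3 and average, grouping the tuples by the partition of $[k]$ into components of their intersection graph. The expectations on the right side of Lemma 3 factor over the components. Dropping the requirement that different components be disjoint only increases the sum. With (4) and (3), this gives
$$(K-D)\rho\le2^{ks}\Sigma_k(\eta)+\varepsilon\big(1+2^{ks}\Sigma_k(2)\big)\le(2^se^2\delta)^k+2\varepsilon(2^{s+1}e^2)^k.$$
The first term equals $4^{-m}q^{\alpha-s}\le q^{\alpha-s}/16$. Since $2^{s+1}e^2\le8^s$, the second is at most $2\varepsilon8^D\le q^{\alpha-s}/32$. But the left side is at least $K/(4q^s)\ge q^{\alpha-s}/4$, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 1 there is a uniform extension. An $r\times K$ MDS matrix with $r\ge2$ has $K\le q+r-1$ [10]. So $q\ge a_1D^s$ if $a'=a_1+1$. We may assume $q\le K^s$, as otherwise the bound holds with $a=1$.

Apply Lemma 2, whose parameter is $m'=\min\{m,\lfloor\ln q\rfloor\}\le s\min\{m,\ln K\}$. If $m'=m$, then $1/\alpha=s-(s^2-1)/(m+s)\le s$, and $q\ge K^{1/\alpha}/(a_2^sm')$. If $m'=\lfloor\ln q\rfloor$, then $q^{s\alpha}\le e^{2s}q$, and $q\ge K^s/(e^{2s}a_2^sm')$. Both cases give the stated bound. ∎

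*Proof of Theorem 3(ii).* Since $K\le q+r-1$, we may assume that $q$ is large in terms of $D$, by decreasing $a_D$. Let $\mathbf H$ be a uniform extension, and let $J$ consist of the last $r-3$ indices. Shorten the row space of $\mathbf H$ at $J$, and let $\mathbf H'$ be a uniformly random basis of the result. This is a $3\times(K-r+3)$ MDS matrix.

Let $\mathrm W'$ be a set of $L+3$ of its indices. The code $\ker\mathbf H'_{\mathrm W'}$ is obtained by puncturing the uniform $[D,L]$ MDS code $\ker\mathbf H_{\mathrm W'\cup J}$ at $J$. So the probability of a given code is proportional to the number of ways to append $r-3$ columns to a fixed generator matrix while keeping it MDS.

When $i$ columns are present, the next must avoid exactly $\binom i{L-1}$ distinct hyperplanes of $\mathbb F_q^L$. By the Bonferroni inequalities, the number of choices is
$$q^L\Big(1-\tbinom i{L-1}q^{-1}+O_D(q^{-2})\Big),$$
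whatever those $i$ columns are. Thus $\mathbf H'$ is an $O_D(q^{-2})$-uniform extension for support size $L+3\ge8$. For large $q$, Lemma 2 applies with $s=2$ and gives $K-r+3=O_D\big(q^{(m+2)/(2m+1)}\big)$. Rearranging proves the claim. ∎

## VI. Achievability Scheme

The *Uniform Extension protocol* uses the law of a uniform extension $\mathbf H$. It differs from the Specialized MDS Code protocol of [1] in how the parity-check matrix is chosen.

**Step 1:** Given $(\mathrm W,\mathrm V)$, the user samples $\mathbf H$ conditioned on $\ker\mathbf H_{\mathrm W}$ being the row space of $\mathrm V$. The query is the generator matrix $\mathrm G$ of $\ker\mathbf H$ in reduced echelon form.

**Step 2:** The server returns $\mathrm G\mathbf X$.

**Step 3:** The user places each row of $\mathrm V$ on $\mathrm W$, expresses it as a combination of the rows of $\mathrm G$, and applies the same combination to the answer.

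**Lemma 5.** *Given a uniform extension, this is a JPLT protocol of rate $L/(K-D+L)$.*

*Proof.* For every $\mathrm W$, the row space of $\mathbf V$ and $\ker\mathbf H_{\mathrm W}$ have the same law. So, given $\mathbf W=\mathrm W$, the sampled matrix has the unconditional law of $\mathbf H$. This proves joint privacy. The padded rows of $\mathrm V$ lie in $\ker\mathbf H$, which proves recoverability. The answer consists of $K-r$ independent uniform elements of $\mathbb F_q^N$. ∎

*Proof of Theorem 3(i).* Choose $K$ distinct points of the projective line and $K$ nonzero multipliers, uniformly at random. Let $\mathbf H$ be a uniformly random basis of the resulting GRS code of dimension $r$. Its restriction to $\mathrm W$ is a random GRS code of the same kind. So is the dual of this restriction, because duality keeps the points and acts bijectively on the multipliers [10]. One of these two codes has dimension at most $2$, and in that dimension the usual GRS generator matrix is uniform over all MDS matrices. Hence $\mathbf H$ is a uniform extension. ∎

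It remains to construct a uniform extension under the hypothesis of Theorem 1. From now on $d$ is arbitrary, $h=D-d$, $n=31K$, and $q>2\binom n{h-1}$.

The *nullity* of a tuple of vectors in $\mathbb F_q^r$ is its size minus its rank. Put $g=h-r+1\ge1$. A tuple is *bad* if it has at most $h$ entries and is minimal with nullity at least $g$. It is *clean* if it has no bad subtuple. Nullity cannot decrease when entries are added, so a tuple with at least $h$ entries is clean exactly when it is admissible.

In a bad $j$-tuple, each entry lies in the span of the others, and this span has dimension $j-g$. Hence, whatever the other $j-1$ entries are, a uniform vector completes a bad tuple with probability at most $p_j\triangleq q^{j-1-h}$. The hypothesis on $q$ gives
$$\beta\triangleq\sum_{j=1}^h\binom{n-1}{j-1}p_j\le\frac1{q-1}\binom{n-1}{h-1}\le\frac12.\tag{5}$$

We first construct a clean tuple of random length with exactly the required correlations.

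**Lemma 6.** *There is a random set $\mathbf S\subseteq[n]$, with a random clean tuple $\mathbf x_{\mathbf S}$ indexed by it, such that*
$$\Pr[T\subseteq\mathbf S,\ \mathbf x_T=y]=(4q^r)^{-|T|}\tag{6}$$
*for every $T\subseteq[n]$ and every clean $y$ indexed by $T$. Moreover, each $i\in[n]$ belongs to $\mathbf S$ with probability at least $1/8$, conditionally on the configuration outside $i$.*

*Proof.* Let $\mathcal E$ be a family of nonempty subsets of $[n]$ of size at most $h$. For disjoint $P,F\subseteq[n]$ and an arbitrary tuple $x_P$, define
$$\Phi_{\mathcal E}(x_P;F)=\sum_{T\subseteq F}\left(-\tfrac14\right)^{|T|}\Pr\big[x_e\text{ is not bad for any }e\in\mathcal E\text{ with }e\subseteq P\cup T\big].$$
Here the entries of $x_T$ are independent and uniform in $\mathbb F_q^r$. For $i\in F$, write $P'=P\cup\{i\}$ and $F'=F\setminus\{i\}$. Then
$$\Phi_{\mathcal E}(x_P;F)=\Phi_{\mathcal E}(x_P;F')-\tfrac14\,\mathbb E_{x_i}\Phi_{\mathcal E}(x_{P'};F').\tag{7}$$
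We prove the following by induction on $|F|$, for all $\mathcal E$, $P$, $x_P$, and $i\in F$:

(a) $\Phi_{\mathcal E}(x_P;F)\ge0$.

(b) $\frac14\Phi_{\mathcal E}(x_{P'};F')\le\Phi_{\mathcal E}(x_P;F)$ for every $x_i$.

(c) $\mathbb E_{x_i}\Phi_{\mathcal E}(x_{P'};F')\ge\frac12\Phi_{\mathcal E}(x_P;F')$.

For $F=\emptyset$ the value is $0$ or $1$, and (b) and (c) are vacuous. Otherwise put $\varphi=\Phi_{\mathcal E}(x_P;F')$, which is nonnegative by induction. Start with the family $\mathcal E'$ of members of $\mathcal E$ that avoid $i$. For this family, $\Phi_{\mathcal E'}(x_{P'};F')=\varphi$. Now restore the sets $e\ni i$ one at a time. Sets not contained in $P'\cup F'$ have no effect.

First restore those with $J=e\cap F'\ne\emptyset$. Adding such a set to the current family $\mathcal E'$ subtracts
$$\left(-\tfrac14\right)^{|J|}\mathbb E_{x_J}\Big[\mathbb 1[x_e\text{ is bad}]\ \Phi_{\mathcal E'}(x_{P'\cup J};F'\setminus J)\Big].$$
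By the inductive hypothesis (a), and by (b) applied $|J|$ times, this has absolute value at most $p_{|e|}\Phi_{\mathcal E'}(x_{P'};F')$. Let $\beta_1$ be the sum of $p_{|e|}$ over these sets. Once they are all restored, the value lies between $(1-\beta_1)\varphi$ and $\exp(\beta_1)\varphi$, for every $x_i$.

Then restore the sets $e\subseteq P'$. Together they multiply the value by an indicator. It equals $1$ with probability at least $1-\beta_2$ over $x_i$, where $\beta_2$ is the corresponding sum of $p_{|e|}$.

By (5), $\beta_1+\beta_2\le1/2$. This proves (c), and also $\Phi_{\mathcal E}(x_{P'};F')\le2\varphi$. Now (7) gives $\Phi_{\mathcal E}(x_P;F)\ge\varphi/2$, and (a) and (b) follow.

Take $\mathcal E$ to be the full family, and give $(S,x_S)$ the mass
$$(4q^r)^{-|S|}\,\Phi_{\mathcal E}(x_S;[n]\setminus S).$$
It is nonnegative by (a), and it vanishes unless $x_S$ is clean. The total mass of the event in (6) is
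$$(4q^r)^{-|T|}\sum_{U\supseteq T}4^{-|U\setminus T|}\Pr[x_U\text{ is clean}\mid x_T=y]\sum_{T\subseteq S\subseteq U}(-1)^{|U\setminus S|}.$$
Only $U=T$ contributes, which proves (6). The case $T=\emptyset$ shows that the total mass is $1$.

Finally, condition on the configuration $(P,x_P)$ outside $i$, and let $F=[n]\setminus P$. By (7), the conditional probability that $i\in\mathbf S$ is $\frac14\mathbb E_{x_i}\Phi_{\mathcal E}(x_{P'};F')/\varphi$. By (c), this is at least $1/8$. ∎

The tuple of Lemma 6 is occasionally too short. We discard these outcomes and repair the resulting error exactly.

**Lemma 7.** *If $q>2\binom{31K}{D-d-1}$, a uniform extension exists.*

*Proof.* Put $M=K+D$, and write $(u)_D=u(u-1)\cdots(u-D+1)$. By Lemma 6, $\mathbf S=[n]$ has positive probability, so admissible $r\times D$ matrices exist.

Condition on $T\subseteq\mathbf S$ and $\mathbf x_T=y$, where $|T|=D$ and $y$ is admissible. By Lemma 6, $|\mathbf S\setminus T|$ stochastically dominates a binomial variable with parameters $30K$ and $1/8$. Markov's inequality, applied to $4^{-|\mathbf S\setminus T|}$, bounds the conditional probability that $|\mathbf S|<M$ by
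$$4^{K-1}(29/32)^{30K}\le4^{-K-1}.$$

Define a finite measure $\omega$ on admissible $M$-tuples as follows. Whenever $|\mathbf S|\ge M$, select a uniformly random ordered $M$-subtuple of $\mathbf x_{\mathbf S}$, and weight the outcome by $(|\mathbf S|)_D$. Fix any ordered list of $D$ positions and an admissible $D$-tuple $y$. By (6), the $\omega$-mass of the tuples that show $y$ in these positions is
$$\sum_T\Pr[T\subseteq\mathbf S,\ \mathbf x_T=y,\ |\mathbf S|\ge M]=\Gamma\,(1-\tau(y)).\tag{8}$$
The sum is over ordered $D$-subsets of $[n]$, and $\Gamma=(n)_D(4q^r)^{-D}$. The error satisfies $0\le\tau(y)\le4^{-K-1}$, and it does not depend on the order of the entries of $y$.

For each admissible $M$-tuple $z$, we seek weights $\psi_z(B)\ge0$ on the $K$-subsets $B\subseteq[M]$ such that
$$\sum_{B\supseteq T}\psi_z(B)=\frac1{1-\tau(z_T)}\quad\text{for every $D$-subset }T\subseteq[M].\tag{9}$$
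Index each $B$ by its complement. The matrix of this system is then the adjacency matrix of the Kneser graph on the $D$-subsets of $[K+D]$. That graph is regular of degree $\binom KD$, and its eigenvalues are $(-1)^j\binom{K-j}{D-j}$ for $0\le j\le D$ [11, Section 9.4]. They are nonzero integers, so the inverse matrix has operator norm at most $1$.

The right side of (9) differs from the all-ones vector by at most $4^{-K}\binom MD^{1/2}\le2^{-K}$ in Euclidean norm. The unique solution therefore satisfies
$$\psi_z(B)\ge\binom KD^{-1}-2^{-K}\ge0.$$

Choose $(z,B)$ with probability proportional to $\omega(z)\psi_z(B)$, and let $\mathbf H$ consist of the entries of $z_B$ in uniformly random order. This matrix is admissible. For every $\mathrm W$ and every admissible $y$, the probability that $\mathbf H_{\mathrm W}=y$ is proportional to
$$\sum_T\ \sum_{z:\,z_T=y}\omega(z)\sum_{B\supseteq T}\psi_z(B),$$
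where $T$ ranges over the ordered $D$-subsets of $[M]$. By (8) and (9), this equals $(M)_D\,\Gamma$, which does not depend on $y$. Hence $\mathbf H$ is a uniform extension. ∎

Theorem 1 follows from Lemmas 1, 5, and 7.
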